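# An exponential memory frontier for modulated synapses

Claude

*Autonomous unpublished manuscript*

## Abstract

The memory of a complex synapse is usually thought to grow at most linearly with its number of internal states. For $N$ synapses with two strengths and $M$ states, receiving plasticity events at rate $r$, Lahiri and Ganguli bounded the area under the memory curve by $\sqrt N(M-1)/r$. Their plasticity rule is constant in time. We determine exactly how much is gained if the rule may follow a schedule while the equilibrium distribution of states stays fixed. The schedule is shared by all synapses and is independent of the memories, and its clock is not counted among the states. For every equilibrium distribution we give a closed formula for the optimal area at a chosen readout time. Its supremum is $\sqrt N\,2^{M-2}/r$. The optimum is approached by a star, centered on the rarest state, whose forgetting process obeys detailed balance at every instant. When recall is required at all readout times, the optimal lifetime is still proportional to $2^M\sqrt N$, within a factor of 64, for fixed $M$ and large $N$. With $O_\delta(\log N)$ states it reaches $N^{3/4-\delta}$ for any $\delta>0$, and the exponent $3/4$ is optimal for that many states.

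## 1 Introduction

A synapse with finitely many strengths must overwrite old memories to store new ones. For simple switches with a fixed learning rate, this limits memory lifetime to the logarithm of the number of synapses [2]. Hidden molecular states relieve the problem [3, 4], and Lahiri and Ganguli [1] asked how far they can do so. They showed that no $M$-state model has a larger area under its memory curve than a linear chain with the same equilibrium distribution, and hence that the area is at most $\sqrt N(M-1)/r$. Linear growth in $M$ has since served as the benchmark for synaptic complexity [5]. A parallel law limits the steady-state sensitivity of any kinetic scheme [6]. Even nested hysteresis, which doubles sensitivity with each new timescale, also doubles the number of states [6].

These limits assume that transition probabilities never change. Real synapses are exposed to rhythms and neuromodulators that switch reaction pathways on and off. The mildest modulation of this kind changes the rates of reactions without changing the occupancy of any state. For example, varying only the barriers of a system in equilibrium leaves its distribution fixed and drives no currents [13]. Can such modulation improve memory? If so, is the improvement bounded, and which networks achieve it?

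The closest earlier results concern read-once branching programs, which are time-dependent automata. When every step preserves the *uniform* distribution, Braverman, Rao, Raz and Yehudayoff [7] showed that the analogue of the area remains linear in the number of states (see also [8]). When the distribution is unconstrained, it can grow without bound with the length of the input, even for a fixed number of states [9, 10]. In that setting Braverman, Garg and Zamir [11] identified a cube-root threshold for what few states can extract from a given number of inputs. Time-dependent processes with a fixed *nonuniform* equilibrium appear in thermodynamics, where Lostaglio and Korzekwa [12] characterized the reachable distributions and showed that two-state contacts suffice to reach them. To our knowledge, the memory of such processes has not been determined.

Here we solve the area problem for all schedules that preserve a given equilibrium distribution. The factor $M-1$ becomes exactly $2^{M-2}$. We then show that the exponential gain survives, for large $N$, when memories must be recalled at arbitrary times. Our upper bound adapts the pairwise-distance potential of [7]. The new ingredients are a choice of weights that makes this potential exact for every distribution, and a recursive construction that matches it. Proofs not given in the main text are in the supplementary material.

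## 2 Overall framework: modulated synapses and their memory curves

We use the ideal observer framework of [1, 3]. Each of $N$ independent synapses has $M\ge2$ states, and state $i$ has strength $w_i=\pm1$. Plasticity events arrive at Poisson rate $r$, and we choose units in which $r=1$. Each event is independently potentiating or depressing, with fixed probabilities $f^{\rm pot},f^{\rm dep}>0$. We write $f_0=\min(f^{\rm pot},f^{\rm dep})$.

An event at time $t$ updates the state by a stochastic matrix $\mathbf M^{\rm pot}(t)$ or $\mathbf M^{\rm dep}(t)$. Forgetting is generated by

$$\mathbf W(t)=f^{\rm pot}\mathbf M^{\rm pot}(t)+f^{\rm dep}\mathbf M^{\rm dep}(t)-\mathbf I .$$

Let $\pi$ be a probability row vector with positive entries. A *schedule* for $\pi$ is a deterministic, piecewise continuous choice of the two matrices such that

$$\pi\mathbf W(t)=0\qquad\text{for all }t. \tag{1}$$

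The population has distribution $\pi$ at all times, and the strengths $w$ are not modulated. We call a schedule *reversible* if $\pi_i\mathbf W_{ij}(t)=\pi_j\mathbf W_{ji}(t)$ for all $i,j,t$. Throughout, we ignore the isolated instants at which a schedule switches.

Let $\mathbf U(s,t)$ be the transition matrix of the forgetting process from time $s$ to time $t$. A memory stored at $s$ and read at $t$ has signal-to-noise ratio $\sqrt N\,S(s,t)$, where

$$S(s,t)=2f^{\rm pot}f^{\rm dep}\,\pi\big(\mathbf M^{\rm pot}(s)-\mathbf M^{\rm dep}(s)\big)\mathbf U(s,t)\,w . \tag{2}$$

This is the covariance between the sign of the event at $s$ and the strength at $t$. As in [1], the noise is taken to be $\sqrt N$, which is exact when $f^{\rm pot}=f^{\rm dep}$. Constant schedules give the memory curves of [1, eq. (3)].

The *area* at readout time $t$ is $\sqrt N\int_0^\infty S(t-u,t)\,du$, the total signal of memories of all ages $u$.

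## 3 The largest achievable area

Number the states from most to least common, so that $\pi_1\ge\dots\ge\pi_M$. Define

$$m_k=\sum_{j\ge k}\pi_j,\qquad \theta_k=\frac{\pi_k}{m_k},\qquad G_k=\frac12\prod_{j=k}^M(1+\theta_j),\qquad \lambda_k=\frac{G_{k+1}}{m_k}. \tag{3}$$

In particular $G_M=1$ and $G_{M+1}=\frac12$. Let

$$A^*(\pi,w)=4\sum_{\substack{k<j\\ w_k\ne w_j}}\lambda_k\pi_k\pi_j . \tag{4}$$

**Theorem 1.** *For every $\pi$ and $w$, the supremum of the area over all schedules for $\pi$ is $\sqrt N A^*(\pi,w)$. More precisely:*

*(a) Every schedule and every readout time $t$ satisfy $\int_0^\infty|S(t-u,t)|\,du\le A^*(\pi,w)$.*

*(b) Let $0<A<A^*(\pi,w)$. For all sufficiently small $\eta>0$ there is a reversible schedule with $S(-u,0)=\eta$ for $0\le u\le A/\eta$, and $S(-u,0)\ge0$ at all ages. Every transition in this schedule starts or ends at the rarest state, $M$.*

### 3.1 Forgetting as heat flow

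Fix the readout time $t$, and let $h(u)=\mathbf U(t-u,t)w$. Thus $h_i(u)$ is the expected strength at readout of a synapse that was in state $i$ a time $u$ earlier. Let $\phi_{ij}=\pi_i\mathbf W_{ij}(t-u)$ be the probability flux from $i$ to $j$. The backward equation reads

$$\pi_i\dot h_i=\sum_{j\ne i}\phi_{ij}(h_j-h_i),\qquad h(0)=w, \tag{5}$$

where a dot denotes $d/du$. We regard state $i$ as a body with mass (heat capacity) $\pi_i$ and temperature $h_i$. By (1), the flux out of any set of states equals the flux into it, and the total heat $\sum_i\pi_ih_i$ is conserved.

The signal is controlled by the temperature differences. We have

$$2f^{\rm pot}f^{\rm dep}(\mathbf M^{\rm pot}-\mathbf M^{\rm dep})=f^{\rm pot}(\mathbf M^{\rm pot}-\mathbf I)-f^{\rm dep}(\mathbf M^{\rm dep}-\mathbf I)-(f^{\rm pot}-f^{\rm dep})\mathbf W .$$

The vector $\pi$ annihilates the last term, so

$$S=\sum_{i\ne j}\pi_i\big(f^{\rm pot}\mathbf M^{\rm pot}_{ij}-f^{\rm dep}\mathbf M^{\rm dep}_{ij}\big)(h_j-h_i),\qquad |S|\le J\equiv\sum_{i\ne j}\phi_{ij}|h_i-h_j| . \tag{6}$$

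Equality holds when potentiation moves only to hotter states and depression only to colder ones. For a reversible schedule, $J$ is twice the total rate at which heat passes between bodies. Maximizing the area therefore amounts to making heat change hands as often as possible on its way from hot to cold.

### 3.2 Imposing two orders on the internal states

In [1] the states have a single order, given by first passage times. We need two. The order by occupancy is fixed, and the order by temperature changes with age. The next lemma relates them.

Given any linear order $\succ$ on the states, put $\sigma_{ik}=1$ if $i\succ k$ and $\sigma_{ik}=-1$ if $k\succ i$. Define the *height* of state $i$ by

$$y_i=\sum_{k\ne i}\lambda_{\min(i,k)}\,\pi_k\,\sigma_{ik}. \tag{7}$$

**Lemma 2.** *For any order $\succ$, if $a$ lies immediately above $b$, then $y_a-y_b\ge1$.*

*Proof.* From (3),

$$\frac{\lambda_k}{\lambda_{k+1}}=\frac{m_{k+1}+\pi_{k+1}}{m_{k+1}+\pi_k}\in\Big[\frac{\pi_{k+1}}{\pi_k},\,1\Big].$$

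So $\lambda_k$ is nondecreasing in $k$, while $\lambda_k\pi_k$ is nonincreasing. Also $\lambda_k\pi_k=G_k-G_{k+1}$, and $\lambda_M\pi_M=\frac12$.

Let $i=\min(a,b)$ and $j=\max(a,b)$. The pair itself contributes $\lambda_i(\pi_i+\pi_j)$ to $y_a-y_b$. Any other state $k$ has $\sigma_{ak}=\sigma_{bk}$. It contributes zero if $k<i$, and at least $-\pi_k(\lambda_{\min(j,k)}-\lambda_i)$ if $k>i$. Hence

$$
\begin{aligned}
y_a-y_b&\ge\lambda_im_i-\sum_{i<k<j}\lambda_k\pi_k-\lambda_j(m_j-\pi_j)\\
&=G_j-\lambda_j(m_j-\pi_j)=2\lambda_j\pi_j\ge1 .
\end{aligned}
$$

Here the sum telescopes, $\lambda_im_i=G_{i+1}$, and $G_j=\lambda_j(m_j+\pi_j)$. ∎

### 3.3 Bounding the area

Consider the seminorm

$$\Phi(x)=\sum_{k<j}\lambda_k\pi_k\pi_j|x_k-x_j|,\qquad\text{so that}\quad 2\Phi(w)=A^*(\pi,w).$$

*Proof of Theorem 1(a).* Both $h(u)$ and $\Phi(h(u))$ are Lipschitz. Fix an age at which (5) holds and $\Phi(h(u))$ is differentiable. Order the states by temperature at that age, hottest on top, breaking ties arbitrarily. Let $y$ be the heights for this order.

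For all $x$ we have $\Phi(x)\ge\sum_i\pi_iy_ix_i$, with equality at $x=h(u)$. The two sides therefore have the same derivative along the trajectory at this age:

$$-\dot\Phi=\sum_{i\ne j}\phi_{ij}\,y_i\,(h_i-h_j). \tag{8}$$

Write $h=\min_ih_i+\sum_{\mathcal A}\gamma_{\mathcal A}\mathbf 1_{\mathcal A}$, where $\mathcal A$ runs over the nonempty proper upper sets of the order and $\gamma_{\mathcal A}\ge0$. Let $\phi_{\mathcal A}$ be the flux out of $\mathcal A$, which is also the flux into it. By Lemma 2, the coefficient of $\gamma_{\mathcal A}$ in (8) is

$$\sum_{i\in\mathcal A,\,j\notin\mathcal A}\phi_{ij}y_i-\sum_{i\notin\mathcal A,\,j\in\mathcal A}\phi_{ij}y_i\ \ge\ \phi_{\mathcal A}\Big(\min_{i\in\mathcal A}y_i-\max_{i\notin\mathcal A}y_i\Big)\ \ge\ \phi_{\mathcal A}.$$

On the other hand, $J=2\sum_{\mathcal A}\gamma_{\mathcal A}\phi_{\mathcal A}$. Thus $J\le-2\dot\Phi$ almost everywhere, and

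$$\int_0^\infty J\,du\le2\Phi(h(0)). \tag{9}$$

With (6), this proves the claim. ∎

Note that (9) holds for every real initial vector $h(0)$.

### 3.4 Reaching the bound

Suppose that a hot source must warm a cluster of bodies. Call the total heat moved, per unit of heat absorbed, the *gain*. A single body has gain $1$.

Now suppose that the cluster $\{k+1,\dots,M\}$ has gain $G_{k+1}$, and add the heavier body $k$. We can warm $k$ by using the lighter cluster as a shuttle, repeatedly charging it from the source and discharging it into $k$. A fraction $1-\theta_k$ of the absorbed heat enters the shuttle and stays there. The remaining fraction $\theta_k$ both enters and leaves it, and so is amplified twice. The new gain is $(1+\theta_k)G_{k+1}=G_k$.

Each added state thus *multiplies* the gain, by a factor of up to two. In §S1 and §S2.1 we turn this recursion into a proof of Theorem 1(b).

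### 3.5 Choosing the equilibrium distribution

**Theorem 3.** *For every $M\ge2$, $\ \sup_{\pi,w}A^*(\pi,w)=2^{M-2}$.*

The proof is in §S2.2. The supremum is approached by two equally common states of opposite strength, together with $M-2$ states that are each much rarer than the last.

Modulation first beats the static limit $M-1$ at $M=4$. For example, $\pi=(0.45,0.45,0.09,0.01)$ and $w=(+,-,-,-)$ give $A^*=3.42$.

Formula (4) also shows the role of unequal occupancies. Let $\pi_\pm$ be the total occupancies of the two strengths. Since $\lambda_k\le\lambda_M=1/(2\pi_M)$,

$$A^*\le\frac{2\pi_+\pi_-}{\pi_M}.$$

A large area therefore requires a rare state. For uniform $\pi$ equality holds, and $A^*=2M\pi_+\pi_-$ is exactly the value for the static chain in [1, eq. (15)]. In that case modulation gains nothing.

However, a constant ratio between successive occupancies already gives exponential growth. Fix $0<\rho<1$, and let $\pi_k\propto\rho^k$ with $w_1\ne w_2$. Then $\theta_k=(1-\rho)/(1-\rho^{M-k+1})$. Since $4G_2\pi_1\pi_2\le A^*\le4G_1$, we obtain $A^*=\Theta_\rho\big((2-\rho)^M\big)$.

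## 4 Memory lifetime

Theorem 1(b) prepares for one readout at a known time. Ongoing learning asks for more, since any recent memory may be needed at any moment. Let $\epsilon$ be the SNR required for recall, and put $n=\sqrt N/\epsilon$. We say that a model has *lifetime at least $\tau$* if

$$S(t-u,t)\ge1/n\qquad\text{for all }t\text{ and all }0\le u\le\tau .$$

Let $\tau_M(n)$ be the supremum of such $\tau$ over all $\pi$, $w$ and schedules with at most $M$ states. For comparison, a constant rule with a nonnegative memory curve has lifetime at most $(M-1)n$, by the area bound of [1].

**Theorem 4.**

*(a) For all $M\ge2$ and $n>0$,*
$$\tau_M(n)\le\min\Big\{2^{M-2}\,n,\ \sqrt{M/2}\;n^{3/2}\Big\}.$$

*(b) For every $M\ge2$ and all $n\ge n_0(M,f_0)$, we have $\tau_M(n)\ge2^{M-8}\,n$.*

*(c) For every $\delta>0$ there is a constant $C_\delta$ such that $\tau_M(n)\ge n^{3/2-\delta}$ whenever $n\ge n_0(\delta,f_0)$ and $M\ge C_\delta\ln n$.*

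*The lower bounds are achieved by reversible schedules.*

The proof is in §S3. For (b), we repeat the construction of §3.4 periodically inside a group of states of equal strength. A readout that interrupts a cycle then cannot see the unfinished work. A separate two-state component holds the youngest memories until the cycle ends. For (c), the schedule must also be fast, because a synapse makes at most one transition per event. We obtain this by passing the shuttle along a ladder of intermediate temperatures, as in the regenerator of a Stirling engine.

At fixed $\epsilon$, part (c) gives a lifetime exponent in $N$ arbitrarily close to $3/4$ with $O(\log N)$ states. Part (a) shows that this is optimal in two senses. Any exponent above $1/2$ needs $\Omega(\log N)$ states, and any exponent above $3/4$ needs a number of states polynomial in $N$.

The second bound in (a) is a continuous-time counterpart of the cube-root threshold of [11], and the use of recursion to approach that threshold with few states also goes back to [11]. What part (c) adds is that the threshold can be approached without ever changing the distribution of states, for every memory and every readout time.

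## 5 Discussion

We have determined how far the area bound of [1] moves when the plasticity rule may vary but the equilibrium distribution may not. Within the ideal observer framework, (a) the optimal area for each distribution is given by (4); (b) it is approached by a reversible star centered on the rarest state, whereas the static optimum is approached by a chain; (c) its supremum over distributions is $\sqrt N\,2^{M-2}/r$; (d) for fixed $M$ and large $N$, the optimal lifetime has the same exponential dependence on $M$; and (e) logarithmically many states give lifetime exponents approaching $3/4$.

The area formula applies to kinetic schemes in general. Suppose that all potentiating rates are multiplied by $x$ during the last $T$ units of time before readout. By (1), $S=2f^{\rm pot}\pi(\mathbf M^{\rm pot}-\mathbf I)h$. First-order perturbation theory then shows that the probability $p_+$ of a strong synapse responds as

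$$\frac{dp_+}{d\ln x}\bigg|_{x=1}=\frac14\int_0^TS(t-u,t)\,du .$$

With constant rates, the steady-state response is at most $(M-1)/4$ [6]. With schedules that preserve $\pi$ at $x=1$, the supremum of the response is $2^{M-4}$.

These are limits in principle. The clock carries no information about the memories and can be shared by any number of synapses, but our schedules are intricate and assume exact timing. We do not claim that biological synapses use them. It would be useful to know how much of the gain survives noisy timing, and to close the factor of 64 between Theorem 4(a) and (b). For experiments, the results show that a stationary distribution of molecular states does not by itself justify the linear bound. One must also check that the transition rates are constant.

## References

[1] S. Lahiri and S. Ganguli. A memory frontier for complex synapses. *Advances in Neural Information Processing Systems* 26, 2013.

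[2] D. J. Amit and S. Fusi. Learning in neural networks with material synapses. *Neural Computation* 6, 1994.

[3] S. Fusi, P. J. Drew and L. F. Abbott. Cascade models of synaptically stored memories. *Neuron* 45, 2005.

[4] M. K. Benna and S. Fusi. Computational principles of synaptic memory consolidation. *Nature Neuroscience* 19, 2016.

[5] S. Fusi. Memory capacity of neural network models. arXiv:2108.07839, 2021.

[6] J. A. Owen and J. M. Horowitz. Size limits the sensitivity of kinetic schemes. *Nature Communications* 14, 2023. arXiv:2112.07777.

[7] M. Braverman, A. Rao, R. Raz and A. Yehudayoff. Pseudorandom generators for regular branching programs. *SIAM Journal on Computing* 43, 2014.

[8] C. H. Lee, E. Pyne and S. Vadhan. Fourier growth of regular branching programs. *RANDOM*, 2022.

[9] J. Brody and E. Verbin. The coin problem and pseudorandomness for branching programs. *FOCS*, 2010.

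[10] J. Steinberger. The distinguishability of product distributions by read-once branching programs. *CCC*, 2013.

[11] M. Braverman, S. Garg and O. Zamir. Tight space complexity of the coin problem. *FOCS*, 2021. ECCC TR21-083.

[12] M. Lostaglio and K. Korzekwa. Continuous thermomajorization and a complete set of laws for Markovian thermal processes. *Physical Review A* 106, 2022. arXiv:2111.12130.

[13] S. Rahav, J. Horowitz and C. Jarzynski. Directed flow in nonadiabatic stochastic pumps. *Physical Review Letters* 101, 2008.

---

# Supplementary material

All constructions are described in order of increasing age. In physical time they run in the opposite order.

## S1 Contacts and charging protocols

### S1.1 Contacts

A *contact* moves heat $q>0$ from a body $i$ to a colder body $j$ without reversing their order. It lowers $h_i$ by $q/\pi_i$ and raises $h_j$ by $q/\pi_j$.

**Lemma S1.** *Suppose that a contact ends with temperature gap $\gamma>0$, and let*

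$$0<\eta\le f_0\min(\pi_i,\pi_j)\,\gamma . \tag{S1}$$

*Then the contact is realized by a reversible schedule of duration $2q/\eta$, during which $S=J=\eta$.*

*Proof.* Plan to move heat at the constant rate $\eta/2$, and let $\Delta(u)\ge\gamma$ be the resulting gap. Put $\phi(u)=\eta/(2\Delta(u))$ and

$$\mathbf M^{\rm pot}_{ji}=\frac{\phi}{f^{\rm pot}\pi_j},\qquad \mathbf M^{\rm dep}_{ij}=\frac{\phi}{f^{\rm dep}\pi_i}.$$

Set all other off-diagonal entries to zero. By (S1), both probabilities are at most $\frac12$. We have $\phi_{ij}=\phi_{ji}=\phi$, so the schedule is reversible and the planned trajectory solves (5). By (6), $S=J=2\phi\Delta=\eta$. ∎

The rates here are computed in advance from the planned trajectory. They involve no feedback from the synapses.

### S1.2 Charging protocols

**Definition.** A *cluster* is a finite set of bodies with positive masses $\mu_i$ summing to $1$. A *charging protocol* is a finite sequence of steps that takes all temperatures from $0$ to $1$ and keeps them in $[0,1]$. Each step is one of the following:

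- an *injection* of heat into one body from outside;
- a contact within the cluster that ends with a strictly positive gap.

The *gain* $g$ is the total heat moved in all steps. The *speed* $v$ is the smallest of the masses $\mu_i$ and of the products $\min(\mu_i,\mu_j)\times(\text{final gap})$ over all contacts.

The injections total $1$, so $g\ge1$. Also $0<v\le1$. A single body has $g=v=1$.

By rescaling, a protocol can *charge* a cluster of total mass $\mu$ from a common temperature $z$ to $z+\Delta$. This moves total heat $g\mu\Delta$. The injections may be supplied by contacts with an outside body whose final temperature is at least $z+\Delta$. The gap in each such contact is at least the final gap between that body and the cluster. Reflecting temperatures, the same protocol can *discharge* the cluster into a colder body.

**Lemma S2.** *The cluster $\{k,\dots,M\}$, with masses $\pi_j/m_k$, has a sequence of charging protocols whose gain tends to $G_k$. Along this sequence, the heat moved in steps that do not involve body $M$ tends to zero.*

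*Proof.* We use downward induction on $k$. The case $k=M$ is a single injection.

For $k<M$, the subcluster $C'=\{k+1,\dots,M\}$ has mass $1-\theta_k$. Take a protocol for it with gain $g'$, of which $e'$ comes from steps not involving $M$. Fix $0<\delta<\frac12$, and choose an integer $p$ so large that

$$\Delta\equiv\frac{\theta_k(1-2\delta)}{p(1-\theta_k)}\le\delta .$$

Charge $C'$ from $0$ to $1$ from outside. Then repeat the following $p$ times: discharge $C'$ from $1$ to $1-\Delta$ into body $k$, and recharge it to $1$ from outside. Body $k$ ends at $1-2\delta$, so it is strictly colder than every body of $C'$ throughout these rounds. Finally, inject heat $2\delta\theta_k$ into body $k$.

The gain is

$$g'\big[1-\theta_k+2\theta_k(1-2\delta)\big]+2\delta\theta_k ,$$

and steps not involving $M$ contribute at most $2e'+2\delta$. Now let $\delta\to0$, $g'\to G_{k+1}$ and $e'\to0$. ∎

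## S2 Area maximization

### S2.1 Proof of Theorem 1(b)

Start from $h=w$, and perform the following for $k=M-1,\dots,1$. At the start of stage $k$, body $k$ is at temperature $w_k$, and bodies $k+1,\dots,M$ share the temperature $\bar w=\sum_{j>k}\pi_jw_j/m_{k+1}$. Using Lemma S2, charge that cluster from body $k$, or discharge it into body $k$, until their temperatures agree. The net heat exchanged is

$$q_k=\frac{\pi_km_{k+1}}{m_k}|w_k-\bar w|=\theta_k\sum_{j>k}\pi_j|w_k-w_j| .$$

The second equality holds because all the nonzero differences $w_k-w_j$ have the same sign. The total heat moved therefore tends to $\sum_kG_{k+1}q_k=\Phi(w)$, and the heat in contacts not involving $M$ tends to zero.

It remains to remove the latter contacts and to make all final gaps positive. Describe each contact by its pair of bodies and by the factor $\rho\in[0,1]$ by which it multiplies their gap. This is a linear map on temperatures, so a list of contacts can be applied to any initial vector $x$. The total heat $H(x)$ that the list moves is a sum of absolute values of linear forms. It is thus a seminorm in $x$, and it is continuous in the factors $\rho$. When all factors are positive, Lemma S1 and (9) give $H(x)\le\Phi(x)$. By continuity this holds for every list.

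Suppose that we delete a contact that moved heat $q$ between $i$ and $j$. The vector passed to the rest of the list changes by $\pm q(\mathbf 1_{\{i\}}/\pi_i-\mathbf 1_{\{j\}}/\pi_j)$. The heat moved by the rest of the list is a seminorm bounded by $\Phi$. So the total heat changes by at most $K_\pi q$, where $K_\pi$ depends only on $\pi$.

Delete all contacts not involving $M$, starting with the last. Each still moves its original heat when it is deleted, so the total loss tends to zero. Next replace every factor $\rho=0$ by a sufficiently small positive number, and discard contacts that move no heat.

We obtain a finite list of contacts with positive final gaps, all involving $M$, whose total heat exceeds $A/2$. For small $\eta$, Lemma S1 realizes it with $S=\eta$ over a range of ages longer than $A/\eta$. At all other times set both matrices equal to $\mathbf I$. ∎

### S2.2 Proof of Theorem 3

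For the lower bound, take $\pi_1=\pi_2$, $w_1=-w_2$, and $\pi_k=\delta^{k-2}$ for $k\ge3$. As $\delta\to0$, we have $\theta_k\to1$ for all $k\ge2$. Hence $A^*\ge4G_2\pi_1\pi_2\to2^{M-2}$.

For the upper bound, define

$$\alpha_k=\frac{G_k}{2^{M-k}}\in(0,1],\qquad F_k=\frac1{2^{M-k-1}m_k}\sum_{\substack{k\le i<j\\ w_i\ne w_j}}\lambda_i\pi_i\pi_j .$$

Then $A^*=2^MF_1$, so we must show that $F_1\le\frac14$. Let $\beta_k$ be the fraction of the mass of $\{k,\dots,M\}$ whose strength is $-w_k$. We first prove that

$$F_k\le2\beta_k(1-\beta_k),\qquad F_k\le2\alpha_k(1-\alpha_k). \tag{S2}$$

Both hold for $k=M$, where $F_M=0$. For $k<M$, put $x=1-\theta_k$ and $\alpha=\alpha_{k+1}$. Let $\beta$ be the fraction of the mass of $\{k+1,\dots,M\}$ whose strength is $-w_k$, so that $\beta$ is either $\beta_{k+1}$ or $1-\beta_{k+1}$. The definitions give

$$F_k=x(1-x)\alpha\beta+\frac x2F_{k+1},\qquad \alpha_k=\alpha\Big(1-\frac x2\Big),\qquad \beta_k=x\beta. \tag{S3}$$

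The first inductive bound, with $\alpha\le1$, gives

$$F_k\le x\beta(2-x-\beta)\le2\beta_k(1-\beta_k),$$

since both $x$ and $\beta$ are at least $\beta_k$. The second, with $\beta\le1$, gives $F_k\le x\alpha(2-x-\alpha)$. Moreover,

$$2\alpha_k(1-\alpha_k)-x\alpha(2-x-\alpha)=\alpha\Big[(1-\alpha)(1-x)(2-x)+\frac{\alpha x^2}2\Big]\ge0 .$$

This proves (S2).

Now take $k=1$ and $z=\sqrt{\alpha\beta}$. The geometric mean of the two bounds on $F_2$ gives

$$F_2\le2z\sqrt{(1-\alpha)(1-\beta)}\le2z(1-z).$$

Substituting in (S3),

$$F_1\le x(1-x)z^2+xz(1-z)=xz(1-xz)\le\tfrac14 .\qquad∎$$

## S3 Lifetime

### S3.1 Proof of Theorem 4(a)

A lifetime $\tau$ requires $\tau/n\le\int_0^\tau J\,du$. The first bound follows from (9) and Theorem 3.

For the second, put $D_i=\sum_{j\ne i}\mathbf W_{ij}|h_j-h_i|$, so that $J=\sum_i\pi_iD_i$. By (1), every function $V$ satisfies

$$\sum_{i\ne j}\phi_{ij}\big(V(h_j)-V(h_i)\big)=0. \tag{S4}$$

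Take $V(x)=x^2$. Using (5), and then Cauchy–Schwarz with $\sum_{j\ne i}\mathbf W_{ij}\le1$, we get

$$-\frac d{du}\sum_i\pi_ih_i^2=\sum_{i\ne j}\phi_{ij}(h_j-h_i)^2\ge\sum_i\pi_iD_i^2 .$$

Hence $\int_0^\infty\sum_i\pi_iD_i^2\,du\le1$.

Next let $\Psi=\sum_{i<j}\pi_i\pi_j|h_i-h_j|$. Order the states by temperature, and put $z_i=\sum_{k\ne i}\pi_k\sigma_{ik}$. As in (8), $\dot\Psi=\sum_{i\ne j}\phi_{ij}z_i(h_j-h_i)$ almost everywhere. The function $V(x)=\sum_k\pi_k|x-h_k|$ satisfies, term by term,

$$V(h_j)-V(h_i)\ge z_i(h_j-h_i)+\pi_i|h_j-h_i| .$$

By (S4), $\sum_i\pi_i^2D_i\le-\dot\Psi$. Initially $\Psi=2\pi_+\pi_-\le\frac12$, so $\int_0^\infty\sum_i\pi_i^2D_i\,du\le\frac12$.

Since $\pi_iD_i=(\pi_iD_i^2)^{1/3}(\pi_i^2D_i)^{1/3}$, Hölder's inequality gives

$$\frac\tau n\le\int_0^\tau J\,du\le\Big(\frac{M\tau}2\Big)^{1/3}.$$

Thus $\tau\le\sqrt{M/2}\,n^{3/2}$. ∎

### S3.2 Periodic schedules

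**Lemma S3.** *Suppose that a cluster $C$ has a charging protocol with gain $g$ and speed $v$. Let $0<\nu\le1/100$ and $0<\eta\le f_0v\nu/3$. Then there is a periodic reversible model with $|C|+2$ states such that, for every readout time, $S\ge0$ at all ages and*

$$S\ge\frac\eta3\qquad\text{for}\quad\frac{2g\nu}\eta<u\le\frac g{2\eta}.$$

*Proof.* Use a state $a$ of mass $(1-\nu)/2$, a buffer state $b$ of mass $\nu$, and the cluster $C$ with total mass $(1-\nu)/2$. State $a$ has strength $+1$, and all others have strength $-1$. Whenever $C$ has a common temperature $h_C$, write $x=h_a-h_b$ and $y=h_b-h_C$. Put $\kappa=(1-\nu)/(1+\nu)$.

*The two stages.* We design each stage for an initial gap of $1$, and then alternate them periodically.

- Stage I is a contact from $a$ to $b$ that reduces $x$ from $1$ to $\frac12$.
- Stage II charges $C$ from $b$ and reduces $y$ from $1$ to $\frac12$.

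Each stage transfers net heat $\nu\kappa/2$.

We realize every contact by Lemma S1 with signal $\eta$, so we must check (S1). Contacts involving $b$ have final gap at least $\frac12$ and smaller mass at least $v\nu$. Inside $C$, masses are scaled by $(1-\nu)/2$ and gaps by $\nu/(1+\nu)$. The relevant product is therefore at least $v\nu\kappa/2\ge v\nu/3$. So (S1) holds for every contact, and the period is

$$P=\frac{(1+g)\nu\kappa}\eta\le\frac{2g\nu}\eta .$$

*Other initial gaps.* The rates are now fixed. Equations (5) and (6) are linear in $h$ and involve only temperature differences. So a complete stage that begins with $C$ at a common temperature also ends that way, and acts as follows:

$$
\begin{aligned}
\text{Stage I:}\quad&S=\eta x,&&(x,y)\mapsto(x/2,\ y+\kappa x/2),\\
\text{Stage II:}\quad&S=\eta y,&&(x,y)\mapsto(x+\kappa y/2,\ y/2).
\end{aligned}
$$

Here $x$ and $y$ are the values at the start of the stage. Both maps preserve $x,y\ge0$. Both multiply $x+y$ by at least $1-\nu$, because $(1-\kappa)/2\le\nu$. After either map, the gap used by the next stage is at least $\kappa(x+y)/2$.

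*An arbitrary readout time.* At age zero, $x=2$ and $y=0$. If the readout falls inside stage II, then $h$ is constant on all the states involved. The remainder of that stage does nothing and has $S=0$. If it falls inside stage I, the remainder is a contact from $a$ to $b$ with $S\ge0$, which at most halves $x$. In both cases $C$ keeps a common temperature, $x$ and $y$ stay nonnegative, and $x+y\ge2(1-\nu)$. It follows that $S\ge0$ at all ages.

By age $P$, a complete stage has ended. By age $u$, at most $2+2u/P$ stages have ended, including the partial one. So for $u>P$,

$$S\ge\eta\kappa(1-\nu)^{2+2u/P}.$$

If $u\le g/(2\eta)$, then $2u/P\le1/(\nu\kappa)$. Using $-\ln(1-\nu)\le\nu/(1-\nu)$ and $\nu\le1/100$,

$$S\ge\eta\kappa\exp\Big(-\frac{2\nu+1/\kappa}{1-\nu}\Big)\ge0.98\,e^{-1.06}\,\eta>\frac\eta3 .\qquad∎$$

We need two further facts.

*Binary synapses.* Take two states of mass $\frac12$ and opposite strength. Join them as in Lemma S1, but with constant flux $\eta/4$, where $\eta\le f_0$. Then $S=\eta e^{-\eta u}$, which exceeds $\eta/3$ for $u\le1/\eta$. We call $\eta$ the rate of this synapse.

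*Unions.* Several models can be combined by taking the disjoint union of their states and giving each model a fraction of the total mass. By (2), the resulting signal is the corresponding weighted average of their signals.

If an irreducible forgetting process is desired, add $\zeta(\mathbf 1\pi-\mathbf I)$ to both matrices, with $0<\zeta\le\frac12$. They remain stochastic, since all diagonal entries in our constructions are at least $\frac12$. Reversibility is preserved, and $S$ is multiplied by $e^{-\zeta u}$. The loss over any fixed range of ages vanishes as $\zeta\to0$.

### S3.3 Proof of Theorem 4(b)

For $M\le4$, a binary synapse of rate $3/n$ has lifetime at least $n/3$, which suffices.

Let $M\ge5$. By Lemma S2, a cluster of $M-4$ bodies with sufficiently separated masses has a protocol with gain $g\ge\frac{15}{16}2^{M-5}$ and some speed $v>0$. Put $\nu=1/(100g)$ and $\eta=15/(4n)$. For large $n$, Lemma S3 applies and $4\eta\le f_0$.

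Give the model of Lemma S3 mass $\frac45$, and give a binary synapse of rate $4\eta$ mass $\frac15$. The union has $M$ states. Both signals are nonnegative. The binary synapse contributes at least $4\eta/15=1/n$ for $u\le1/(4\eta)$. The periodic model contributes at least $1/n$ for $1/(50\eta)<u\le g/(2\eta)$. The lifetime is therefore at least

$$\frac g{2\eta}=\frac{2gn}{15}\ge2^{M-8}n .\qquad∎$$

### S3.4 Fast charging

**Lemma S4.** *Let $d\ge9$ be odd. For every $L\ge0$ there is a cluster of $1+L(d+1)$ bodies with a charging protocol whose gain $g_L$ and speed $v_L$ satisfy*

$$g_0=1,\qquad \frac d8\,g_L\le g_{L+1}\le d\,g_L,\qquad v_L\ge(2d+10)^{-2L}.$$

*Proof.* Level $0$ is a single body. Put $\mu=1/(2d+2)$ and $\gamma=1/(2d+10)$. The cluster at level $L+1$ consists of:

- a reservoir of mass $\frac12$;
- ladder bodies $1,\dots,d$, each of mass $\mu$;
- a shuttle, which is a copy of the level-$L$ cluster with total mass $\mu$.

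Define the temperatures $z_l=\frac12+(l+1)\gamma$, so that $z_{d+4}=1$. By injections, bring ladder body $k$ to $z_{k+2}$ and every body of the shuttle to $z_0$. The reservoir starts at $0$.

A *sweep* consists of four phases, in which all charging and discharging uses the level-$L$ protocol.

1. For $k=1,\dots,d$, charge the shuttle from $z_{k-1}$ to $z_k$ out of ladder body $k$, which falls to $z_{k+1}$.
2. By direct injections, raise the shuttle from $z_d$ to $z_{d+4}$.
3. For $k=d,\dots,1$, discharge the shuttle from $z_{k+4}$ to $z_{k+3}$ into ladder body $k$, which returns to $z_{k+2}$.
4. Discharge the shuttle from $z_4$ to $z_0$ into the reservoir.

A sweep restores the ladder and the shuttle, and warms the reservoir by $8\mu\gamma$. Perform $1/(16\mu\gamma)=(d+1)(d+5)/4$ sweeps, which is an integer number. This brings the reservoir to $\frac12$. Finally, bring all bodies to $1$ by injections.

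The contacts in one sweep move heat $(2d+4)\mu\gamma\,g_L$, and all injections together total $1$. So

$$g_{L+1}=1+\frac{d+2}8\,g_L,$$

which lies between $dg_L/8$ and $dg_L$.

Every contact between the shuttle and another body ends with gap at least $\gamma$, and every mass is at least $\mu v_L$. Inside the shuttle, masses are scaled by $\mu$ and gaps by at least $\gamma$. Hence $v_{L+1}\ge\mu\gamma v_L\ge(2d+10)^{-2}v_L$. ∎

### S3.5 Proof of Theorem 4(c)

Choose an odd $d\ge9$ and an integer $K\ge1$, depending only on $\delta$, such that

$$c\equiv\frac{K\ln(d/8)}{\ln B}>\frac12-\delta,\qquad\text{where}\quad B=d\,(2d+10)^{2K}.$$

This is possible because $c\to\frac12$ as $d,K\to\infty$. Let $\ell$ be the largest integer with

$$B^\ell\le\frac{f_0\,n}{900(K+1)} .$$

For large $n$ we have $\ell\ge1$. Put $\eta=3(K+1)/n$ and $\nu=d^{-\ell}/100$.

For $j=1,\dots,K$, apply Lemma S3 to the level-$j\ell$ cluster of Lemma S4. Its hypothesis holds because

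$$\eta\le\frac{f_0B^{-\ell}}{300}\le\frac{f_0\,v_{j\ell}\,\nu}3 .$$

Since $g_{j\ell}\le d^\ell g_{(j-1)\ell}$, the $j$th model has $S\ge\eta/3$ for

$$\frac{g_{(j-1)\ell}}{2\eta}\le u\le\frac{g_{j\ell}}{2\eta}.$$

A binary synapse of rate $\eta$ has $S\ge\eta/3$ for $0\le u\le g_0/(2\eta)$.

Take the union of these $K+1$ models with equal masses. All their signals are nonnegative. So for every readout time, $S\ge\eta/(3(K+1))=1/n$ at all ages up to

$$\frac{g_{K\ell}}{2\eta}\ge\frac{n\,(d/8)^{K\ell}}{6(K+1)}=\frac{n\,B^{c\ell}}{6(K+1)} .$$

By the choice of $\ell$, this is at least $n^{1+c}$ times a positive constant depending only on $\delta$ and $f_0$. It therefore exceeds $n^{3/2-\delta}$ for large $n$. Finally, since $1\le\ell\le\ln n$, the number of states is

$$2+\sum_{j=1}^K\big(3+j\ell(d+1)\big)\le C_\delta\ln n .\qquad∎$$
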